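# Finite-time transitions in the optimal control of linear systems: arbitrary dimension, anomalous exponents, and relaxation counterparts of the elliptic class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meibohm, Monter, Bechinger and Loos recently sorted one-dimensional linear control problems with a terminal obstacle into a parabolic, a hyperbolic and an elliptic class. They found a finite-time transition with mean-field exponents and mapped the first two classes onto non-equilibrium relaxation. We extend this theory to all finite-dimensional controllable linear systems whose quadratic running cost is strictly convex in the control, and to all twice differentiable obstacles of superquadratic growth. Below the instability time there is at most one critical time, which we characterize. At a nondegenerate onset, the order-parameter exponent is $k+1/2$, where $k$ is the lowest order to which a critical protocol vanishes at its start. Values $k\ge1$ require tuning. If the obstacle may depend on all coordinates, every $k$ below the controllability index occurs, so the mean-field exponent is universal exactly for fully actuated systems. We then show that the elliptic class has no relaxation counterpart on the whole state space. It does have an exact counterpart on every compact range of initial states and of durations below the instability time. In one dimension, this counterpart is a quench into an anharmonic single well.

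## I. Introduction

Steering a mesoscopic system in finite time has a cost, and the cheapest protocol can depend on the available time in a singular way. Minimum-work protocols for a trapped colloid jump at their endpoints [3]. If the final position is penalized by an obstacle, the optimal strategy can break a symmetry once the duration exceeds a critical value [2,4]. A related singularity, the finite-time dynamical phase transition (FTDPT), appears in the rate function of a relaxing system [5].

Meibohm, Monter, Bechinger and Loos [1] gave a unified theory of these effects for one overdamped coordinate and one control. They identified three equivalence classes, computed the critical times, and obtained the exponent $\beta=1/2$ in each class. They mapped the parabolic and hyperbolic classes onto relaxation, and concluded that the elliptic class has no simple counterpart. Anisotropic systems and systems with memory were left open.

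Parts of the higher-dimensional problem are known. For the quadratic cost without an obstacle, stability is decided by Willems' frequency criterion [6], or by the Jordan form of the Hamiltonian flow, as shown by Agrachev, Rizzi and Silveira [7]. Bao [8] showed that the mean work of non-reciprocal linear networks becomes unbounded below in finite time, and studied the transitions of regularized models. For scalar Brownian and Ornstein–Uhlenbeck relaxation, den Hollander, Redig and van Zuijlen [9] obtained a unique crossover time from a convexity criterion. Kraaij, Redig and van Zuijlen [10] related kinks in one-dimensional rate functions to rotating regions of the Hamiltonian flow.

Here we determine the transition for controllable linear systems of any finite dimension, including systems with fewer controls than coordinates and obstacles that act on only some coordinates. There are three results.

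1. For smooth superquadratic obstacles, which need not be symmetric, there is at most one critical time below the instability time (Theorem 1).
2. At a nondegenerate onset, the exponents are $\beta=k_-+1/2$ and $\gamma=2k_++1$. The integers $k_\pm$ measure how smoothly the critical protocols are switched on. We find all the values that they can take (Theorem 2).
3. A relaxation counterpart on the whole state space exists exactly in the non-elliptic classes (Theorem 3). The elliptic class nevertheless has exact counterparts, on compact ranges of the data or with one additional coordinate (Theorem 4).

Section II defines the model. Section III reduces it to finite dimensions and recalls the classical results that fix the three classes. Section IV treats the transition, and Sec. V the mapping to relaxation. Section VI gives examples, and Secs. VII and VIII discuss the scope of the results. Three proofs are placed in appendices.

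## II. Model

### A. Equation of motion

The mean state $u(s)\in\mathbb R^d$ obeys
$$
\dot u=A_0u+B_0\lambda,\qquad u(0)=u_0,\qquad 0\le s\le t, \tag{1}
$$
where $\lambda\in L^2([0,t];\mathbb R^m)$ is an open-loop protocol. The state may contain the positions of several particles, velocities, and the auxiliary variables of a memory kernel. We assume throughout that $(A_0,B_0)$ is controllable.

The fluctuating state is $u+Z$, where $Z$ is stationary, has mean zero and does not depend on the protocol. As in Ref. [1], the noise then only smears the obstacle and adds a constant to the quadratic cost.

### B. Quadratic cost functional

Write $u_f=u(t)$, and let $x=\Pi u_f$ be its first $n\le d$ components. The cost is
$$
\mathcal C_t=\int_0^t\!\big(u^{\sf T}C_{11}u+2u^{\sf T}C_{12}\lambda+\lambda^{\sf T}C_{22}\lambda\big)\,ds+\tfrac12u_f^{\sf T}Gu_f+V(x). \tag{2}
$$
The matrices $C_{11}$, $C_{22}$ and $G$ are symmetric, and $C_{22}>0$. The noise-averaged obstacle $V$ is assumed to be $C^2$, with $V(x)/|x|^2\to\infty$ as $|x|\to\infty$. Boundary terms containing $\lambda$ can be minimized separately [1]. They contribute to $G$ and add a quadratic function of $u_0$, which we omit. The infimum of (2) over protocols is denoted by $\mathcal C_t^*(u_0)$.

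*Normal form.* The substitution $a=(2C_{22})^{1/2}(\lambda+C_{22}^{-1}C_{12}^{\sf T}u)$ turns the dynamics and the running cost into
$$
\dot u=Au+Ba,\qquad L=\tfrac12|a|^2+\tfrac12u^{\sf T}Qu, \tag{3}
$$
with $Q$ symmetric and $(A,B)$ controllable. Solutions $(u,a)$ of this dynamics are called *admissible*. An admissible pair with $u(0)=u(t)=0$ is a *loop*.

The *controllability index* $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $d$. The system is *fully actuated* if $\nu=1$, that is, if $\operatorname{rank}B=d$.

Below, $c$, $c'$ and $K$ denote positive constants that may change from line to line. The symbol $\asymp$ means that a ratio stays between two such constants.

## III. Hamiltonian formulation

### A. Reduction to the final position

The control Hamiltonian and its equations are
$$
H(u,p)=p\cdot Au+\tfrac12|B^{\sf T}p|^2-\tfrac12u^{\sf T}Qu,\qquad
\dot u=Au+BB^{\sf T}p,\quad \dot p=Qu-A^{\sf T}p, \tag{4}
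$$
with protocol $a=B^{\sf T}p$. Let $q_t=\int_0^tL\,ds+\frac12u_f^{\sf T}Gu_f$ be the quadratic part of the cost. The *instability time* $t_{\rm in}$ is the supremum of those $t$ for which $q_t>0$ on all nonzero protocols with $u_0=0$ and $x=0$.

The following facts are standard in linear-quadratic theory. Appendix A proves them in the form needed here.

**Lemma 1.** *We have $t_{\rm in}>0$. For $t>t_{\rm in}$, some protocol with $u_0=0$ and $x=0$ has $q_t<0$, and hence $\mathcal C^*_t\equiv-\infty$. For $t<t_{\rm in}$, the minimum of $q_t$ at fixed $u_0$ and $x$ is attained by a unique protocol and equals*
$$
S_t(u_0,x)=\tfrac12x^{\sf T}\Phi(t)x-x^{\sf T}N(t)u_0+\tfrac12u_0^{\sf T}D(t)u_0 . \tag{5}
$$
*The minimizer solves (4) with $p(0)=N^{\sf T}x-Du_0$. The matrices are analytic in $t$, the map $N^{\sf T}$ is injective, and*
$$
\Phi'=-NBB^{\sf T}N^{\sf T},\qquad N'=N(A-BB^{\sf T}D). \tag{6}
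$$
*Moreover, $\Phi(t)\ge c/t$ for small $t$.*

*Stalling of the cost curvature.* In one dimension, $\Phi'<0$ at all times. With fewer controls than coordinates, $\Phi'$ can have a kernel. To quantify this, fix $t_0\in(0,t_{\rm in})$ and $e\ne0$ in $\mathbb R^n$. Put $z=N(t_0)^{\sf T}e\neq0$ and
$$
k(e)=\min\{j\ge0:\ B^{\sf T}(A^{\sf T})^jz\neq0\}. \tag{7}
$$
Controllability gives $k(e)\le\nu-1$.

**Lemma 2.** *The function $B^{\sf T}N(t)^{\sf T}e$ vanishes at $t_0$ to order exactly $k=k(e)$. The optimal protocol from $u_0=0$ to $x=e$ in time $t_0$ vanishes at $s=0$ to the same order. Furthermore,*
$$
e^{\sf T}[\Phi(t_0)-\Phi(t_0+\delta)]e=\frac{|B^{\sf T}(A^{\sf T})^kz|^2}{(2k+1)\,k!^2}\,\delta^{2k+1}+O(\delta^{2k+2}). \tag{8}
$$
*In particular, $\Phi$ is strictly decreasing as a quadratic form.*

*Proof.* Let $y(\delta)=B^{\sf T}N(t_0+\delta)^{\sf T}e$. Duhamel's formula for the second equation in (6) gives
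$$
y(\delta)=B^{\sf T}\exp(A^{\sf T}\delta)z+O\Big(\Big|\int_0^\delta|y|\Big|\Big).
$$
The first term is $B^{\sf T}(A^{\sf T})^kz\,\delta^k/k!+O(\delta^{k+1})$. Gronwall's inequality yields $y=O(\delta^k)$, so the second term is $O(\delta^{k+1})$. Integrating the first equation in (6) gives (8).

For the protocol, $p(0)=z$ and $u(s)=O(\int_0^s|a|)$. Equations (4) give $a(s)=B^{\sf T}\exp(-A^{\sf T}s)z+O(\int_0^s|a|)$, and the same argument applies. Since $u=O(s^{k+1})$, the original protocol $\lambda$ also has order $k$. ∎

Thus $k=0$ means that the protocol starts with a jump. The monotonicity of $\Phi$ is that of the Jacobi curve in Ref. [7], and odd powers fixed by the controllability structure are familiar from the cost of fast controls [11]. Lemma 2 locates such powers at a positive duration.

### B. Three classes

*Gauge transformations.* For every smooth function $f$ and every admissible pair, expanding the square gives
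$$
\tfrac12\big|a-B^{\sf T}\nabla f(u)\big|^2=L-\frac{d}{ds}f(u)+H(u,\nabla f(u)). \tag{9}
$$
Quadratic $f$ generate the gauge transformations of Ref. [1]. For $d=1$ they allow us to take $A=0$, $B^2=\xi$ and $Q=-\zeta$, in the notation of that paper.

*Harmonic motions.* Consider nonzero complex pairs $(\hat u,\hat a)$ with $i\omega\hat u=A\hat u+B\hat a$ for some real $\omega$. Their cost is $|\hat a|^2+\hat u^*Q\hat u$, which is unchanged by quadratic gauge transformations. We call the problem

- *hyperbolic* if this cost is positive for all such pairs,
- *elliptic* if it is negative for some pair,
- *parabolic* otherwise.

For $d=1$ the cost is $(\omega^2/\xi-\zeta)|\hat u|^2$, so these are the classes of Ref. [1].

Let $S^0_t(u_0,u_f)$ be the infimum of $\int_0^t L\,ds$ with both endpoints fixed. The next statement is due to Willems [6], and Appendix B gives a short proof.

**Proposition 1.** *An elliptic problem has a loop with $\int L\,ds<0$. Otherwise there is a symmetric $P$ with $H(u,Pu)\equiv0$ such that, with*
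$$
F=A+BB^{\sf T}P,\qquad W(t)=\int_0^te^{Fs}BB^{\sf T}e^{F^{\sf T}s}\,ds,
$$
*we have $W(t)^{-1}\to0$ as $t\to\infty$ and*
$$
S^0_t=\tfrac12(u_f-e^{Ft}u_0)^{\sf T}W(t)^{-1}(u_f-e^{Ft}u_0)+\tfrac12u_f^{\sf T}Pu_f-\tfrac12u_0^{\sf T}Pu_0 . \tag{10}
$$
*The eigenvalues of $F$ have nonnegative real parts. All the real parts are positive exactly in the hyperbolic class.*

*Example.* For $d>1$ the static test $\omega=0$ does not suffice. Take $\dot u=-Mu+\lambda-u$, where $M$ describes linear interactions. Up to a total derivative, the rate of mean work is $|\dot u|^2+\dot u\cdot Mu$. The harmonic cost is therefore proportional to $\omega^2|\hat u|^2-\frac{i\omega}{2}\hat u^*(M-M^{\sf T})\hat u$, which always vanishes at $\omega=0$. The problem is parabolic for symmetric $M$ and elliptic otherwise. The elliptic case is the instability found by Bao [8].

## IV. Finite-time control transition

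### A. The critical time

For $t<t_{\rm in}$, Eq. (5) gives
$$
\mathcal C_t^*(u_0)=\tfrac12u_0^{\sf T}Du_0+\min_x\big[\Psi_t(x)-x\cdot Nu_0\big],\qquad \Psi_t(x)=\tfrac12x^{\sf T}\Phi(t)x+V(x). \tag{11}
$$
The function $\Psi_t$ is the Landau potential, and $Nu_0$ is the external field. Since $N$ is surjective, every field occurs. Writing $V''$ for the Hessian, we define
$$
t_{\rm c}=\sup\{t\in(0,t_{\rm in}):\ \Phi(t)+V''(x)\ge0\ \text{for all }x\}, \tag{12}
$$
with $t_{\rm c}=0$ if the set is empty.

**Theorem 1.** *Under the assumptions of Sec. II, the following hold.*

*(a) For $0<t<t_{\rm c}$, every $u_0$ has a unique optimal protocol and $\mathcal C^*_t$ is $C^2$. For every $t\in(t_{\rm c},t_{\rm in})$, some $u_0$ has two optimal final positions, and $\mathcal C_t^*$ is not differentiable there. We have $t_{\rm c}>0$ if and only if $V''$ is bounded below.*

*(b) In the parabolic and hyperbolic classes, for $t<t_{\rm in}$,*
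$$
x^{\sf T}\Phi(t)x=\min_{\Pi w=x}w^{\sf T}\big[G+P+W(t)^{-1}\big]w. \tag{13}
$$
*Here $t_{\rm in}=\infty$ if and only if $G+P\ge0$ on $\ker\Pi$. In that case, $t_{\rm c}<\infty$ if and only if $G+P+\Pi^{\sf T}V''(x)\Pi$ has a negative eigenvalue for some $x$.*

*(c) In the elliptic class, $t_{\rm in}<\infty$. If $n=d$, then $t_{\rm c}<t_{\rm in}$ for every obstacle.*

Part (a) extends the scalar convexity criterion of Ref. [9]. For $d=1$ and $G=0$, part (b) gives $\inf V''<-|\zeta/\xi|^{1/2}$. This is the condition of Ref. [1], with $V''(0)$ replaced by $\inf V''$.

We use the following fact about convex envelopes [12].

**(CE)** If $\Psi$ is continuous and superlinear on $\mathbb R^n$, then every point $\bar x$ is a convex combination $\sum_i\alpha_ix_i$ of minimizers of a single function $\Psi(x)-y\cdot x$. The convex envelope of $\Psi$ at $\bar x$ equals $\sum_i\alpha_i\Psi(x_i)$.

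*Proof of Theorem 1.* (a) Since $\Phi$ decreases strictly, $\Psi_t$ is uniformly convex for $t<t_{\rm c}$. The minimizer in (11) is then a $C^1$ function of $u_0$, so $\mathcal C^*_t$ is $C^2$.

For $t>t_{\rm c}$, the potential $\Psi_t$ is not convex. If all fields had unique minimizers, (CE) would show that $\Psi_t$ equals its convex envelope. Hence some $u_0$ has minimizers $x_1\ne x_2$. The minimum in (11) is concave in $u_0$ and has the distinct supergradients $-N^{\sf T}x_1$ and $-N^{\sf T}x_2$ there. The last claim follows from $\Phi(t)\ge c/t$.

(b) For $u_0=0$, Eq. (9) gives
$$
q_t=\tfrac12\int_0^t|a-B^{\sf T}Pu|^2ds+\tfrac12u_f^{\sf T}(G+P)u_f .
$$
The integral is positive unless $a=0$. By (10), the minimum at fixed $u_f$ is $\frac12u_f^{\sf T}[G+P+W^{-1}]u_f$. All the claims follow because $W(t)^{-1}$ decreases to zero.

(c) The negative loop of Proposition 1 shows that $t_{\rm in}<\infty$. Let $n=d$, and suppose that $\Phi$ is bounded below on $(0,t_{\rm in})$. Take any loop of duration $t_{\rm in}+\delta$, and put $y=u(t_{\rm in}-\delta)$.

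The first part of the loop costs at least $\frac12y^{\sf T}[\Phi(t_{\rm in}-\delta)-G]y\ge-K|y|^2$, with $K$ independent of $\delta$. The remaining part has duration $2\delta$ and ends at zero, so it satisfies $\sup|u|^2\le K\delta\int|a|^2$. For small $\delta$, its cost is at least $\frac14\int|a|^2\ge c|y|^2/\delta$.

All such loops therefore have nonnegative cost when $\delta$ is small, which contradicts Lemma 1. Hence $\Phi$ is unbounded below, and $\Phi(t)+V''(0)$ acquires a negative eigenvalue before $t_{\rm in}$. ∎

### B. Critical exponents

*Order parameter and susceptibility.* We use definitions that require no symmetry. Let $J(t)$ be the largest jump of the optimal final position, that is, the supremum over $u_0$ of the diameter of the set of optimal $x$. For a symmetric double well, $J$ is twice the order parameter of Ref. [1]. For $t<t_{\rm c}$, let $x^*$ be the optimal final position and put
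$$
\chi(t)=\sup_{u_0}\|\partial x^*/\partial u_0\| .
$$

*Nondegenerate onset.* Suppose that $0<t_{\rm c}<t_{\rm in}$ and $V\in C^4$. We call the onset *nondegenerate* if there is a point $x_{\rm c}$ such that the soft subspace $\Sigma=\ker[\Phi(t_{\rm c})+V''(x_{\rm c})]$ is nonzero and
$$
w^{\sf T}[\Phi(t_{\rm c})+V''(x)]w\ge c\,\big(|w_\perp|^2+\min\{1,|x-x_{\rm c}|^2\}\,|w|^2\big) \tag{14}
$$
for all $x$ and $w$. Here $w=w_\parallel+w_\perp$ is the orthogonal decomposition with $w_\parallel\in\Sigma$.

Condition (14) is a global form of the usual positivity of the quartic Landau coefficient. For $n=1$ it holds for every quartic polynomial with positive leading coefficient.

Let $k_-$ and $k_+$ be the smallest and largest values of $k(e)$ over nonzero $e\in\Sigma$, evaluated at $t_0=t_{\rm c}$. They coincide if there is a single soft mode.

**Theorem 2.** *At a nondegenerate onset, $0\le k_-\le k_+\le\nu-1$ and*
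$$
J(t)\asymp(t-t_{\rm c})^{k_-+1/2}\quad(t\downarrow t_{\rm c}),\qquad
\chi(t)\asymp(t_{\rm c}-t)^{-(2k_++1)}\quad(t\uparrow t_{\rm c}). \tag{15}
$$
*Conversely, let $n=d$. For any $t_{\rm c}\in(0,t_{\rm in})$ and any integers $0\le k_-\le k_+\le\nu-1$, some even quartic obstacle has a nondegenerate onset at $t_{\rm c}$ with these values.*

*In particular, for $n=d$, all nondegenerate onsets have $\beta=1/2$ and $\gamma=1$ if and only if the system is fully actuated. These statements hold in each of the three classes.*

*Proof.* Put $\delta=|t-t_{\rm c}|$. Let $\Delta=\pm[\Phi(t_{\rm c})-\Phi(t)]$, with the sign chosen so that $\Delta\ge0$. Throughout, $\delta$ is small.

*Step 1: bounds on $\Delta$.* For $w\in\Sigma$, the function $y_w(s)=B^{\sf T}N(t_{\rm c}+s)^{\sf T}w$ is linear in $w$ and analytic in $s$. By (6), $w^{\sf T}\Delta w$ is the integral of $|y_w|^2$ over an interval of length $\delta$ that ends at $0$. By Lemma 2, $y_w$ vanishes to order at least $k_-$, which gives the upper bound in
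$$
c\,\delta^{2k_++1}|w|^2\le w^{\sf T}\Delta w\le K\delta^{2k_-+1}|w|^2,\qquad w\in\Sigma. \tag{16}
$$

For the lower bound, let $\sum_{j\le k_+}T_j(w)s^j$ be the Taylor polynomial of $y_w$. It is nonzero for $w\ne0$, so $\sum_j|T_j(w)|^2\ge c|w|^2$. By equivalence of norms on polynomials, its squared $L^2$ norm on the interval is at least $c\sum_j|T_j(w)|^2\delta^{2j+1}\ge c'\delta^{2k_++1}|w|^2$. The squared norm of the remainder is $O(\delta^{2k_++3})|w|^2$. This proves (16).

Since $0\le\Delta\le K\delta$, the triangle inequality for the seminorm $(w^{\sf T}\Delta w)^{1/2}$ extends (16) to all $w$:
$$
c\,\delta^{2k_++1}|w_\parallel|^2-K\delta|w_\perp|^2\le w^{\sf T}\Delta w\le K\delta^{2k_-+1}|w|^2+K\delta|w_\perp|^2 . \tag{17}
$$

*Step 2: the susceptibility.* For $t<t_{\rm c}$ we have $\partial x^*/\partial u_0=\Psi_t''(x^*)^{-1}N$, and $x^*$ takes every value as $u_0$ varies. Near $t_{\rm c}$, the matrix $N$ is bounded and has a bounded right inverse. Hence $\chi\asymp\sup_x\|\Psi_t''(x)^{-1}\|$.

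Now $\Psi_t''=\Psi_{t_{\rm c}}''+\Delta$. By (14) and (17), this matrix is at least $c\delta^{2k_++1}$ at every $x$. At $x_{\rm c}$, a unit vector $e\in\Sigma$ with $k(e)=k_+$ gives a value of this order, by (8). The second relation in (15) follows.

*Step 3: upper bound on $J$.* Let $t>t_{\rm c}$ and $\theta=\delta^{2k_-+1}$. If $x$ and $x+w$ are optimal for the same $u_0$, then $\nabla\Psi_t$ agrees at the two points. Therefore
$$
\int_0^1w^{\sf T}\Psi_{t_{\rm c}}''(x+sw)w\,ds=w^{\sf T}\Delta w .
$$
The inequality $|x+sw-x_{\rm c}|\ge|w|/4$ holds on at least half of $[0,1]$. Thus (14) and (17) give
$$
c|w_\perp|^2+c'\min\{1,|w|^2\}|w|^2\le K\theta|w|^2+K\delta|w_\perp|^2 .
$$
For small $\delta$, this forces $|w|^2\le K\theta$.

*Step 4: lower bound on $J$.* Define
$$
\Theta_t(w)=\Psi_t(x_{\rm c}+w)-\Psi_t(x_{\rm c})-\nabla\Psi_t(x_{\rm c})\cdot w=\Theta_{t_{\rm c}}(w)-\tfrac12w^{\sf T}\Delta w .
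$$
Condition (14) gives $\Theta_{t_{\rm c}}(w)\ge\frac c2|w_\perp|^2$. Together with (17), this shows that $\Theta_t(w)\ge-K\theta|w|^2$ for all $w$.

Choose a unit vector $e\in\Sigma$ with $k(e)=k_-$. The $C^2$ function $s\mapsto e^{\sf T}\Psi_{t_{\rm c}}''(x_{\rm c}+se)e$ is nonnegative and vanishes at $0$, so it is $O(s^2)$. With (8), we obtain $\Theta_t(\pm se)\le Ks^4-c\theta s^2$ for small $s$. Taking $s^2=c\theta/(2K)$ shows that the convex envelope of $\Theta_t$ at $0$ is at most $-c'\theta^2$.

By (CE), there are points $x_{\rm c}+w_i$, all optimal for one $u_0$, with
$$
\sum_i\alpha_iw_i=0,\qquad \sum_i\alpha_i\Theta_t(w_i)\le-c'\theta^2 .
$$
The lower bound on $\Theta_t$ forces $\max_i|w_i|^2\ge c\theta$. Since $0$ lies in the convex hull of the $w_i$, their diameter is at least $\max_i|w_i|$. Hence $J^2\ge c\theta$.

*Step 5: attainment.* The rank of $[B,\dots,A^{j-1}B]$ increases strictly with $j$ until $j=\nu$. So for each $k\le\nu-1$ there is a vector $z_k$ for which the minimum in (7) equals $k$. For $n=d$, the matrix $N(t_{\rm c})$ is invertible. Let $\Sigma$ be the preimage of $\operatorname{span}\{z_{k_-},z_{k_+}\}$ under $N(t_{\rm c})^{\sf T}$, and set
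$$
V(x)=-\tfrac12x^{\sf T}\Phi(t_{\rm c})x+\tfrac12|x_\perp|^2+\tfrac14|x|^4 .
$$
Then $w^{\sf T}\Psi''_{t_{\rm c}}(x)w\ge|w_\perp|^2+|x|^2|w|^2$, and $\Psi''_{t_{\rm c}}(0)$ has kernel $\Sigma$. The critical time is therefore the prescribed one, (14) holds with $x_{\rm c}=0$, and the extreme orders on $\Sigma$ are $k_-$ and $k_+$. ∎

*Interpretation.* For a single soft mode, $\beta=1/2$ holds exactly when the critical protocol starts with a jump. Otherwise, a small amount of additional time brings no saving at first order, and the Landau coefficient crosses zero as $(t_{\rm c}-t)^{2k+1}$.

The condition $B^{\sf T}z=0$ requires tuning, but a single parameter can suffice (Sec. VI A). The mechanism is deterministic, in contrast to the critical fluctuations studied in lattice models [13].

## V. Connection to finite-time dynamical phase transitions

### A. Mapping between control and relaxation

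Consider the relaxation process
$$
dX=b(X)\,ds+\sqrt\varepsilon\,B\,d\mathcal W, \tag{18}
$$
where $\mathcal W$ is a Brownian motion and the initial density is proportional to $e^{-V_{\rm eq}/\varepsilon}$. In all the cases below, $V_{\rm eq}$ is continuous and grows at least linearly, and the solution depends continuously on $X(0)$ and the noise path. By Laplace's method, Schilder's theorem and the contraction principle [14], $X(t)$ obeys a large-deviation principle with rate function
$$
I_t(u_0)=\inf\Big\{V_{\rm eq}(X(0))+\tfrac12\int_0^t|\eta|^2ds:\ \dot X=b(X)+B\eta,\ X(t)=u_0\Big\}-\min V_{\rm eq}. \tag{19}
$$

Let $U(u)=\frac12u^{\sf T}Gu+V(\Pi u)$. For functions $f$ and $\psi$ to be chosen, set
$$
b(X)=-AX-BB^{\sf T}\nabla f(X),\qquad V_{\rm eq}=U+f+\psi . \tag{20}
$$
Time reversal, with $X(s)=u(t-s)$ and $\eta(s)=[B^{\sf T}\nabla f(u)-a](t-s)$, is a bijection between admissible pairs starting at $u_0$ and the paths in (19). Equation (9) gives
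$$
V_{\rm eq}(X(0))+\tfrac12\int_0^t|\eta|^2ds=\mathcal C_t+f(u_0)+\int_0^tH(u,\nabla f(u))\,ds+\psi(u_f). \tag{21}
$$
Absorbing a running cost into the drift in this way is the weak-noise form of the Doob transformation [15].

### B. Counterparts on the whole state space

We call a weak-noise process on $\mathbb R^d$ a *global counterpart* if its minimal action from $u_f$ to $u_0$ in time $t$ equals
$$
S^0_t(u_0,u_f)+f(u_0)-f(u_f)+Et \tag{22}
$$
for all endpoints and all sufficiently small $t$, with some function $f$ and constant $E$. The mapping of Ref. [1] has this form, with quadratic $f$ and $E=0$, after a constant rescaling of time. We do not require the process to be linear or of the form (18).

**Theorem 3.** *A global counterpart exists if and only if the problem is not elliptic. In that case, the Ornstein–Uhlenbeck process with drift $-FX$ is one. If also $G+P>0$ on $\ker\Pi$, which is automatic for $n=d$, then $V_{\rm eq}=U+\frac12u^{\sf T}Pu$ gives*
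$$
I_t(u_0)=\mathcal C_t^*(u_0)+\tfrac12u_0^{\sf T}Pu_0-\min V_{\rm eq}\qquad\text{for all }t>0\text{ and all }u_0. \tag{23}
$$

*Proof.* In the non-elliptic classes, take $f=\frac12u^{\sf T}Pu$ and $\psi=0$. Then $H(u,\nabla f)=0$, and (9) and (21) give the claims. The condition on $G+P$ and the growth of $V$ make $V_{\rm eq}$ confining.

Conversely, actions are nonnegative. So (22) implies $\int L\,ds\ge f(u_f)-f(u_0)-Et$ for every admissible pair of short duration. Summing over a fine partition shows that every loop of duration $t$ satisfies $\int L\,ds\ge-Et$. Multiplying a loop by a large constant shows that its cost cannot be negative. By Proposition 1, the problem is not elliptic. ∎

*Critical window.* In the setting of (23), the transition density is Gaussian. Integrating out the remaining coordinates and using (13), we find that $\Pi X(0)$, conditioned on $X(t)=0$, has density proportional to $e^{-\Psi_t/\varepsilon}$ at every noise level.

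Let $n=1$ and $V=-\frac\kappa2x^2+\frac14x^4$, with $t_{\rm c}<\infty$. The substitution $x=(4\varepsilon)^{1/4}y$ turns the weight into $e^{-\vartheta y^2-y^4}$, where $\vartheta=[\Phi(t)-\Phi(t_{\rm c})]/\sqrt\varepsilon$. The scaling function of Ref. [1] is thus unchanged. By (8), however, the critical window $|\vartheta|\le1$ has a width of order $\varepsilon^{1/(4k+2)}$.

### C. Counterparts of the elliptic class

The obstruction in Theorem 3 uses loops of arbitrarily large amplitude. Below $t_{\rm in}$, the optimal trajectories from bounded initial states are bounded, and the obstruction can be removed. The following lemma is proved in Appendix C.

**Lemma 3.** *For every $R>0$ there are a constant $E$ and a smooth $f$ on $\mathbb R^d$, with $|\nabla f(u)|\le K(1+|u|)$, such that $H(u,\nabla f)\ge E$ everywhere and $H(u,\nabla f)=E$ for $|u|\le R$.*

**Theorem 4.** *Consider any problem of Sec. II, elliptic or not.*

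*(a) For every compact set $\mathcal K\subset(0,t_{\rm in})\times\mathbb R^d$, there is a process (18) on $\mathbb R^d$ with a smooth time-independent drift of linear growth such that*
$$
I_t(u_0)=\mathcal C^*_t(u_0)+f(u_0)+Et-\min V_{\rm eq}\qquad\text{for all }(t,u_0)\in\mathcal K, \tag{24}
$$
*with $f$ smooth and $E$ constant. Its optimal fluctuations on $\mathcal K$ are the time-reversed optimal trajectories.*

*(b) Choose a symmetric $P_1$ with $G+P_1>0$ on $\ker\Pi$, and let $f=\frac12u^{\sf T}P_1u$ and $\rho(u)=H(u,P_1u)$. Supplement the process (18), (20) by one coordinate with an independent noise,*
$$
dY=\rho(X)\,ds+\sqrt\varepsilon\,d\mathcal W',\qquad V_{\rm eq}(X,Y)=U(X)+f(X)+|Y| .
$$
*For every compact $\mathcal K$ as in (a) and all sufficiently large $y$, the joint rate function on $\mathcal K$ is*
$$
I_t(u_0,y)=\mathcal C_t^*(u_0)+f(u_0)+y-t/2-\min V_{\rm eq}. \tag{25}
$$
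*This process does not depend on $\mathcal K$.*

*Proof.* An optimal $x$ satisfies $\Psi_t(x)-x\cdot Nu_0\le V(0)$. Since $\Phi$ and $N$ are continuous and $V$ is superquadratic, the optimal $x$ are bounded uniformly on $\mathcal K$. By Lemma 1, all optimal trajectories for data in $\mathcal K$ then lie in one ball $|u|\le R$.

(a) Take $f$ and $E$ from Lemma 3, and let $\psi(u)=\max\{0,|u|-R\}^4$. Since $U+f\ge-K(1+|u|^2)$, the potential $V_{\rm eq}$ is confining. The right-hand side of (21) is at least $\mathcal C_t+f(u_0)+Et$ for every path, with equality for paths in the ball. Its minimum is therefore $\mathcal C_t^*(u_0)+f(u_0)+Et$, and it is attained exactly by the optimal trajectories.

(b) Let $\eta'$ be the noise control of $Y$. Then $Y(0)=y-\int\rho\,ds-\int\eta'\,ds$. By (21) and $|Y(0)|\ge Y(0)$, the total action, including $V_{\rm eq}$, satisfies
$$
\mathcal C_t+f(u_0)+\int\rho\,ds+\tfrac12\int\eta'^2ds+|Y(0)|\ \ge\ \mathcal C_t+f(u_0)+y+\int\big(\tfrac12\eta'^2-\eta'\big)ds .
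$$
The right-hand side is at least $\mathcal C_t^*(u_0)+f(u_0)+y-t/2$. An optimal protocol together with $\eta'=1$ attains this value whenever $y\ge t+\int\rho(u)\,ds$. That threshold is bounded on $\mathcal K$. ∎

Part (b) adapts the textbook device of storing a running cost in an additional state variable. In both parts, $I_t$ and $\mathcal C_t^*$ differ by a smooth function, so they have the same kinks in the interior of $\mathcal K$.

## VI. Examples

### A. The exponent 3/2 for an inertial particle

Consider an underdamped particle in a harmonic trap, with $a$ proportional to the trap position:
$$
\ddot x+2\Gamma\dot x+\omega_0^2x=a,\qquad \mathcal C_t=\tfrac12\int_0^ta^2ds-\tfrac\kappa2x(t)^2+\tfrac14x(t)^4 .
$$
Assume $\Gamma>0$ and $\Omega^2=\omega_0^2-\Gamma^2>0$. This problem is hyperbolic, with $d=\nu=2$ and $n=1$.

The response function is $\mathcal G(s)=e^{-\Gamma s}\sin(\Omega s)/\Omega$. By the Cauchy–Schwarz inequality, the optimal protocol from rest is proportional to $\mathcal G(t-s)$, and
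$$
\Phi(t)=1/\Lambda(t),\qquad \Lambda(t)=\int_0^t\mathcal G(s)^2ds .
$$
A transition occurs if and only if $\kappa>1/\Lambda(\infty)=4\Gamma\omega_0^2$, and then $\kappa\Lambda(t_{\rm c})=1$. For $u_0=0$ and $t>t_{\rm c}$, the optimal positions are $x^*=\pm[\kappa-1/\Lambda(t)]^{1/2}$.

The initial jump vanishes exactly when $\mathcal G(t_{\rm c})=0$. This happens at the obstacle strengths $\kappa_j=1/\Lambda(j\pi/\Omega)$, with $j=1,2,\dots$. There,
$$
x^*\sim\pm\frac{\kappa_j\,e^{-\Gamma t_{\rm c}}}{\sqrt3}\,(t-t_{\rm c})^{3/2},\qquad \chi\asymp(t_{\rm c}-t)^{-3}. \tag{26}
$$
At all other strengths above the threshold, the exponents are mean-field.

In the coordinates $(x,\dot x)$ we have $P=4\Gamma\operatorname{diag}(\omega_0^2,1)$. After reversing the velocity, $-F$ is the drift of the same damped oscillator. Theorem 3 therefore describes a trapped inertial particle that starts in equilibrium at temperature $\varepsilon/(4\Gamma)$, after the additional potential $V/(4\Gamma)$ is switched off. At $\kappa_j$, its FTDPT has the exponent $3/2$ and a critical window of width $\varepsilon^{1/6}$.

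Inertia is not essential. In the overdamped system $\dot u_1=-\Gamma u_1+\Omega u_2$, $\dot u_2=-\Omega u_1-\Gamma u_2+a$, the response of $u_1$ is $\Omega\mathcal G$, so the same exponents occur.

### B. The elliptic class as a potential quench

Return to the setting of Ref. [1], where $H=\frac12\xi p^2+\frac12\zeta u^2$ and $G=0$. Let $\zeta>0$, and write $\tau_{\rm c}=(\zeta\xi)^{-1/2}$, so that $t_{\rm in}=\pi\tau_{\rm c}$.

Here Lemma 3 has an explicit solution. Take $r>R$ and $E=\zeta r^2/2$, and set $f'(u)=(\zeta/\xi)^{1/2}\sqrt{r^2-u^2}$ for $|u|\le R$. Continue $f'$ smoothly so that it is at least this expression on $|u|\le r$. There is no constraint for $|u|>r$, so $f$ can be a single well with harmonic tails, whose minimum lies to the left of $-r$.

The process (18) is then an overdamped particle quenched from the potential $V+f$ into the potential $f$. On the flank $|X|\le R$ of the well, its drift is
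$$
b(X)=-\sqrt{r^2-X^2}\,/\tau_{\rm c}. \tag{27}
$$
By (21), the identity (24) holds whenever an optimal trajectory stays in $|u|\le R$. The rate function then reproduces the elliptic cost exactly, including the cotangent law for the critical time found in Ref. [1].

### C. All three classes in a shear flow

For the same Hamiltonian with any sign of $\zeta$, Theorem 4(b) with $P_1=0$ gives
$$
dX=\sqrt{\varepsilon\xi}\,d\mathcal W,\qquad dY=\tfrac12\zeta X^2ds+\sqrt\varepsilon\,d\mathcal W',\qquad V_{\rm eq}=V(X)+|Y| .
$$
This is free diffusion across a parabolic flow profile, starting from an exponential density profile along the flow. At large $Y$, the rate function gives the elliptic, parabolic or hyperbolic cost, according to whether the curvature $\zeta$ of the flow is positive, zero or negative.

## VII. Discussion and outlook

*Role of the classes.* The class governs the long-time behavior and decides whether a global counterpart exists. It does not fix the critical exponents, which depend on how the controls reach the soft mode. Nor can it be read off from the existence of a relaxation counterpart on a bounded range, since every class has one.

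*Restrictions.* The control problems treated here are linear, finite-dimensional and open-loop. The condition $C_{22}>0$ excludes singular problems, such as the mean work of an inertial particle. Onsets that violate (14) are not classified. In the elliptic class with $n<d$, we do not claim that the transition precedes the instability. The process in Theorem 4(a) depends on the chosen compact range.

*Open problems.* Nonlinear drifts change the quartic Landau coefficient and may change the order of the transition. Power-law memory kernels have no finite controllability index, and the possible exponents for them remain to be found.

## VIII. Conclusion

We have extended the theory of Ref. [1] to controllable linear systems of any finite dimension. At nondegenerate onsets, the mean-field exponents are the first members of the family $\beta=k_-+1/2$, $\gamma=2k_++1$, whose range is set by the controllability index. The elliptic class has no global relaxation counterpart, but below its instability time it has exact counterparts on compact ranges of the data.

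## Appendix A: Proof of Lemma 1

*Short times.* For $u_0=0$ and $t\le1$ we have $\sup|u|^2\le Kt\int|a|^2ds$. Hence $q_t\ge\frac14\int|a|^2ds\ge c|x|^2/t$ for small $t$. This gives $t_{\rm in}>0$ and the bound on $\Phi$. Any protocol can be lengthened at no cost by first waiting at the origin. Thus the positivity that defines $t_{\rm in}$ holds for every $t<t_{\rm in}$.

*A bilinear identity.* Let $(u,a)$ and $(v,b)$ be admissible, and let $\dot p=Qu-A^{\sf T}p$. Then $\frac{d}{ds}(p\cdot v)=u^{\sf T}Qv+B^{\sf T}p\cdot b$. If $a=B^{\sf T}p$, integration gives
$$
\int_0^t(a\cdot b+u^{\sf T}Qv)\,ds+u(t)^{\sf T}Gv(t)=[p(t)+Gu(t)]\cdot v(t)-p(0)\cdot v(0). \tag{A1}
$$

*The case $t<t_{\rm in}$.* We seek a solution of (4) with
$$
u(0)=u_0,\qquad \Pi u(t)=x,\qquad p(t)+Gu(t)=\Pi^{\sf T}\mu .
$$
This is a square linear system for $(p(0),\mu)\in\mathbb R^{d+n}$, with coefficients analytic in $t$. If $u_0=0$ and $x=0$, then (A1) gives $q_t=0$, so $a=0$ and $u=0$. Now $B^{\sf T}p\equiv0$ and $\dot p=-A^{\sf T}p$. Controllability forces $p=0$, and then $\mu=0$. The system is therefore always uniquely solvable.

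By (A1), the solution is $q_t$-orthogonal to all variations that preserve $u_0$ and $x$. It is thus the unique minimizer. The same identity gives $\nabla_{u_0}S_t=-p(0)$ and $\nabla_xS_t=\mu$. If $u_0=0$ and $N^{\sf T}x=0$, then $p(0)=0$, the solution vanishes, and $x=0$. So $N^{\sf T}$ is injective.

The tail of a minimizer is a minimizer, so $S_t(u_0,x)=\int_0^sL+S_{t-s}(u(s),x)$. Differentiating at $s=0$ gives
$$
\partial_tS_t=-H(u_0,\,N^{\sf T}x-Du_0). \tag{A2}
$$
The terms quadratic in $x$ and bilinear in $(x,u_0)$ yield (6).

*The case $t>t_{\rm in}$.* Choose $t'\in(t_{\rm in},t)$ and a nonzero protocol with $u_0=0$, $x=0$ and $q_{t'}\le0$. Lengthen it to duration $t$ by waiting at the origin.

Suppose that $q_t\ge0$ whenever $u_0=0$ and $x=0$. Then the lengthened protocol is a constrained minimizer, with a Lagrange multiplier $\mu$. Define $p$ by $\dot p=Qu-A^{\sf T}p$ and $p(t)=\Pi^{\sf T}\mu-Gu(t)$. The formula for $\frac{d}{ds}(p\cdot v)$ turns the stationarity condition into $a=B^{\sf T}p$. Hence $(u,p)$ solves (4), and $a$ is analytic. Since $a$ vanishes on an interval, it vanishes identically, which is a contradiction.

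So some such protocol has $q_t<0$. Adding large multiples of it to any protocol leaves $x$ unchanged and sends the cost to $-\infty$. ∎

## Appendix B: Proof of Proposition 1

Suppose that a harmonic pair has negative cost. The real part of $e^{i\omega s}(\hat u,\hat a)$, or possibly the imaginary part if $\omega=0$, is then a bounded admissible pair whose cost tends to $-\infty$ with the duration. By controllability, its ends can be joined to the origin at bounded cost. This produces a negative loop.

Now suppose that the problem is not elliptic. Extend any loop by zero. Its Fourier transform is a harmonic pair at almost every frequency, so Plancherel's theorem gives $\int L\,ds\ge0$.

Apply Lemma 1 with $n=d$ and $G=0$, and call the resulting curvature $\Phi^0$. There are no negative loops, so the instability time is infinite. A path from $0$ to $x$ can be closed into a loop at cost at most $K|x|^2$. Hence the decreasing matrix $\Phi^0(t)$ is bounded below and converges to a limit $P$.

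Conservation of $H$, Eq. (A2) and $p(t)=\Phi^0x$ give the autonomous equation $\frac12x^{\sf T}(\Phi^0)'x=-H(x,\Phi^0x)$. The limit is a stationary point of this equation, so $H(x,Px)\equiv0$.

With $b=a-B^{\sf T}Pu$, we have $\dot u=Fu+Bb$, and (9) reads $L=\frac12|b|^2+\frac{d}{ds}\frac12u^{\sf T}Pu$. Minimizing $\int|b|^2ds$ at fixed endpoints gives (10). In particular $\Phi^0=P+W^{-1}$, so $W^{-1}\to0$.

An eigenvector $z$ of $F^{\sf T}$ whose eigenvalue has negative real part would keep $z^*W(t)z$ bounded, which is impossible. Finally, the cost of a harmonic pair equals $|\hat a-B^{\sf T}P\hat u|^2$. It vanishes for some nonzero pair exactly when $F$ has an eigenvalue $i\omega$. ∎

## Appendix C: Proof of Lemma 3

*An approximate solution.* Choose $\ell$ with $|B^{\sf T}\ell|=1$, and put $v=BB^{\sf T}\ell$, so that $\ell\cdot v=1$. Let $\varphi_0\ge0$ be smooth, equal to $0$ for $|u|\le R$ and to $|u|$ for $|u|\ge R+1$. For $M\ge1$, set $\varphi=M\varphi_0$ and
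$$
g(u)=\int_0^{\ell\cdot u}\big[\varphi(u-\tau v)-\ell\cdot A(u-\tau v)\big]\,d\tau .
$$
Then $g=0$ on the hyperplane $\ell\cdot u=0$, and $v\cdot\nabla g=\varphi-\ell\cdot Au$. Moreover, $|\nabla g|\le KM|u|$, with $K$ independent of $M$. For $\sigma>0$, the function $f_0=\sigma\,\ell\cdot u+g$ satisfies
$$
H(u,\nabla f_0)=\tfrac12\sigma^2+\sigma\varphi+H(u,\nabla g). \tag{C1}
$$

For $|u|\ge R+1$ we have $|B^{\sf T}\nabla g|\ge|v\cdot\nabla g|\ge(M-K)|u|$. For $M>K$ it follows that
$$
H(u,\nabla g)\ge\big[\tfrac12(M-K)^2-KM\big]|u|^2 ,
$$
with a possibly larger $K$ that is still independent of $M$. Fix $M$ so large that the right-hand side is nonnegative.

*An exact local solution.* Put $\epsilon=1/\sigma$, and consider
$$
\tfrac12|B^{\sf T}\nabla h|^2+\epsilon\,(\nabla h\cdot Au-\varphi)-\tfrac12\epsilon^2u^{\sf T}Qu=\tfrac12,\qquad h=0\ \text{ on }\ \ell\cdot u=0. \tag{C2}
$$
At $\epsilon=0$, a solution is $h=\ell\cdot u$. Its characteristics are the lines $u_*+\tau v$ with $\ell\cdot u_*=0$. They cross the hyperplane transversally, and $(u_*,\tau)\mapsto u_*+\tau v$ is a linear isomorphism.

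Fix a compact cylinder of such segments that contains the ball $|u|\le R+2$ in its interior. For small $|\epsilon|$, the implicit function theorem gives initial momenta on the hyperplane that are parallel and close to $\ell$. On a slightly larger cylinder, the characteristic map is $C^1$-close to the linear isomorphism. It is therefore a diffeomorphism whose image covers the original cylinder. The method of characteristics [16] then gives a solution $h_\epsilon$ of (C2) on that cylinder, jointly smooth in $(u,\epsilon)$.

Differentiating (C2) at $\epsilon=0$ shows that $\partial_\epsilon h$ solves the same transport problem as $g$. Consequently, $f_1=\sigma h_{1/\sigma}$ satisfies
$$
H(u,\nabla f_1)=\tfrac12\sigma^2+\sigma\varphi,\qquad \|f_1-f_0\|_{C^1(|u|\le R+2)}=O(1/\sigma). \tag{C3}
$$

*Gluing.* Let $\varpi$ be a smooth cutoff, equal to $1$ for $|u|\le R+1$ and to $0$ for $|u|\ge R+2$. Set $f=f_0+\varpi(f_1-f_0)$ and $E=\sigma^2/2$. There are three regions.

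- For $|u|\le R+1$, Eq. (C3) gives $H(u,\nabla f)=E+\sigma\varphi\ge E$, with equality for $|u|\le R$.
- For $|u|\ge R+2$, Eq. (C1) and the choice of $M$ give $H(u,\nabla f)\ge E$.
- In the shell between them, $\nabla f_0=O(\sigma)$ and $\nabla f-\nabla f_0=O(1/\sigma)$. Hence $H(u,\nabla f)\ge E+\sigma M(R+1)-O(1)$, which exceeds $E$ for large $\sigma$.

The growth bound on $\nabla f$ follows from the bound on $\nabla g$. ∎
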